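\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Lf}{L^{\rightarrow}}
\newcommand{\Lb}{L^{\leftarrow}}
\newcommand{\Reg}{\mathcal{R}}

\title{A Short Proof of the Lightcone Threshold\\ for All-to-All Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lightcone threshold theorem of Kordonowy and
Watkins~\cite{KW}. The theorem concerns random all-to-all $k$-local layered circuits in which no two
qubits share a gate twice in a row. Below a constant-width window around depth
$\log_k n+\log_k\ln n$, the wires leaving each gate have pairwise-distinct lightcones; above it, the
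circuit has no pivot gate. We view the circuit as a chain of independent random regular bipartite
graphs and cut the chain at one intermediate layer. Both conclusions then follow from a single
estimate for lightcones of size $O(n^{3/4})$, with no analysis of how a lightcone approaches full
coverage. The proof uses elementary counting and union bounds, and gives an explicit window that is
the same for every $k\ge2$.
\end{abstract}

\section{Introduction}

Whether a shallow quantum circuit can be taken apart one gate at a time depends on its lightcones.
If deleting an outer gate disconnects some input from some output, a learner can test a guess for that
gate by undoing the guess and checking whether the input still affects the output. Such a gate is called a
\emph{pivot}.

Huang et al.~\cite{Huang} show that constant-depth circuits can be learned efficiently when the
learned circuit may have a different layout. Fefferman, Ghosh, and Zhan~\cite{FGZ} use tests of the
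kind above to learn random brickwork circuits with the layout preserved. Kordonowy and
Watkins~\cite{KW} carry this method to circuits without geometric locality. Their main theorem shows
that, for a random all-to-all architecture of $k$-qubit gates, the supply of pivots ends within a
constant number of layers of
\begin{equation}
    t=\log_k n+\log_k\ln n .
\end{equation}

The proof in~\cite{KW}, the only one we know of, follows lightcones through their whole evolution.
Exponential moments bring them to linear size. Martingale concentration for permutations then drives
a recursion for the symmetric difference of two cones, and a separate three-stage argument shrinks the
complement of a cone to nothing. Dependence between layers is handled throughout with an enumeration
formula of McKay and Wang~\cite{MW}. Here we ask how much of this evolution one needs to follow.

\subsection*{Overview of the proof and results}

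We prove the theorem in full (Theorem~\ref{thm:main}), with window $[t-4,\,t+6]$ for every $k$, while
following lightcones only up to size $O(n^{3/4})$. Two changes make this possible.

First, we track gates instead of qubits. The layers are dependent, but the graphs of wires between
consecutive layers are exactly independent. This removes the enumeration formula and every
correction for dependence.

Second, we cut the circuit at an intermediate layer. Let $g$ and $z$ be gates $T$ layers apart, and
cut $j$ layers after $g$. Then $g$ reaches $z$ exactly when the descendants of $g$ meet the ancestors
of $z$ at the cut. These two sets have sizes of order $k^j$ and $k^{T-j}$, and are placed independently
among the $m=n/k$ gates of the layer. One expects them to be disjoint with probability
$\exp(-\Theta(k^T/m))$, which suggests the threshold $k^T\approx n\ln n$. Above the threshold, a union
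bound shows that they always meet. Below it, we choose many gates $z$ reached by one root whose
ancestor sets are disjoint, and show that a second root misses at least one of them. These two short
arguments replace the entire late-depth analysis of~\cite{KW}.

\subsection*{Connections to random regular graphs}

Growing two neighborhoods until they meet is the method by which Bollob\'as and Fernandez de la
Vega~\cite{BF} bound the diameter of a random regular graph, where the same double-logarithmic term
appears. Lemma~\ref{lem:above} is their argument in our setting. Our growth estimate follows the
pattern of Lubetzky and Sly~\cite[Lemmas~2.1, 3.3, and~3.4]{LS}: there is at most one early
collision, later collisions cost little, and a large union of two neighborhoods forces a large
difference. A weighted sum of collisions is also used in~\cite{KW}. We bound collisions by the standard
switching method, surveyed by McKay~\cite{McKay}, in a form close to that of Litvak et
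al.~\cite[Lemma~2.3]{LLTTY}.

Kordonowy and Watkins already observe that two consecutive layers define a simple regular bipartite
graph, and use this to compute an acceptance probability. What we add is the use of these graphs as
independent steps, and the argument below the threshold (Lemma~\ref{lem:below}). The proofs below do
not invoke any of the cited results.

\subsection*{Paper organization}

Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:main} states the theorem, passes to
independent graphs, and derives the theorem from the growth estimate.
Section~\ref{sec:discussion} contains closing remarks, and Appendix~\ref{app:early} proves the growth
estimate.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$ is fixed, $n$ is a sufficiently large multiple of $k$, and $m=n/k$. Implicit
constants, and the meaning of ``sufficiently large,'' depend only on $k$. Let $[n]=\{1,\dots,n\}$.

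A \emph{layered architecture} of depth $d$ is a sequence $P_1,\dots,P_d$ of partitions of the qubit
set $[n]$ into $m$ blocks of size $k$. The blocks of $P_\ell$ are the \emph{gates} of layer $\ell$. The
wire carrying qubit $q$ just after layer $\ell$ is $q(\ell)$, so $q(0)$ is an input and $q(d)$ is an
output. Paths run forward along wires and may leave a gate on any of its qubits. The
\emph{forward lightcone} $\Lf_\ell(q)$ is the set of qubits whose outputs can be reached from
$q(\ell)$. The \emph{backward lightcone} $\Lb_\ell(q)$ is the set of qubits whose inputs can reach
$q(\ell)$.

Following~\cite{KW}, a gate $G\in P_1$ is a \emph{front pivot} if
$\Lf_0(q)\setminus\Lf_1(q)\ne\emptyset$ for some $q\in G$. A gate $G\in P_d$ is a \emph{back pivot} if
$\Lb_d(q)\setminus\Lb_{d-1}(q)\ne\emptyset$ for some $q\in G$. A gate $G\in P_\ell$ has
\emph{pairwise-distinct lightcones} if $\Lf_\ell(a)\ne\Lf_\ell(b)$ for all distinct $a,b\in G$.

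\section{Lightcones in random layered circuits}\label{sec:main}

We begin with the ensemble and the theorem, which is~\cite[Theorem~5.3]{KW} with explicit constants
and error bounds.

\begin{definition}[Single-overlap ensemble~\cite{KW}]\label{def:ensemble}
In the \textbf{single-overlap ensemble}, $P_1$ is uniformly random. Conditional on
$P_1,\dots,P_\ell$, the layer $P_{\ell+1}$ is uniform among the partitions into $k$-sets in which each
block meets each block of $P_\ell$ in at most one qubit.
\end{definition}

\begin{theorem}[Lightcone threshold]\label{thm:main}
Draw an architecture of depth $d=d(n)$ from the single-overlap ensemble, and let
$t=\log_k n+\log_k\ln n$.
\begin{enumerate}
    \item If $d\le t-4$, then with probability $1-O(n^{-1}\ln n)$ every gate has pairwise-distinct
    lightcones.
    \item If $d\ge t+6$, then with probability $1-O(n^{-1})$ there is no front pivot and no back
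    pivot.
\end{enumerate}
\end{theorem}

\noindent In particular, the unspecified constant $\Delta_k$ of~\cite{KW} can be taken to be $6$.

\subsection{Independent graphs between layers}

Number the gates of each layer by $[m]$, uniformly at random and independently. For $1\le\ell<d$, let
$\Gamma_\ell$ be the bipartite graph on the gate numbers of layers $\ell$ and $\ell+1$, with one edge
for each wire between these layers. The single-overlap condition says that $\Gamma_\ell$ has no
parallel edges. Thus $\Gamma_\ell$ lies in the set $\Reg$ of simple $k$-regular bipartite graphs on two
copies of $[m]$.

\begin{lemma}[Independence]\label{lem:indep}
For every $1\le\ell<d$, conditional on the first $\ell$ numbered layers, the graphs
$\Gamma_\ell,\dots,\Gamma_{d-1}$ are independent and uniform on $\Reg$.
\end{lemma}

\begin{proof}
A numbered layer is a $k$-to-one map $[n]\to[m]$. Given the first $i$ numbered layers, the next is
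uniform among such maps that are injective on each gate of layer $i$. Every graph in $\Reg$ arises
from exactly $(k!)^m$ of these maps: at each gate of layer $i$, match its $k$ qubits with its $k$
neighbors. Hence $\Gamma_i$ is uniform given the first $i$ numbered layers. These layers determine
all earlier graphs, so the lemma follows by taking $i=\ell,\dots,d-1$ in turn.
\end{proof}

A \emph{random chain} of length $T$ consists of levels $0,\dots,T$, each a copy of $[m]$, with
independent uniform graphs from $\Reg$ between consecutive levels. Edges point toward the higher
level. By Lemma~\ref{lem:indep}, any $T+1$ consecutive layers of the circuit form a random chain. The
reversal of a random chain is again a random chain.

For a vertex $v$, let $N_i(v)$ be the set of vertices in level $i$ that $v$ reaches, or that reach $v$.
For a subset $V$ of level $i'$, let $N_i(V)=\bigcup_{v\in V}N_i(v)$. In a $k$-regular bipartite graph,
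the $k|V|$ edges at $V$ have between $|V|$ and $k|V|$ other endpoints, so
\begin{equation}\label{eq:sizes}
    |V|\le|N_i(V)|\le k^{|i-i'|}\,|V| .
\end{equation}

We also use the following \emph{symmetry at a cut}. Let $g,h$ lie in level $0$, and let $j\ge1$. The
pair $(N_j(g),N_j(h))$ is independent of the graphs after level $j$, and its law is invariant under
permutations of level $j$. Indeed, the pair is determined by the graphs before level $j$, and permuting
the right-hand vertices of the last of these graphs preserves their joint law.

\subsection{Early depth}

A vertex has at most $k^j$ descendants after $j$ steps. While $k^j$ is well below $n$, a constant
fraction of this maximum is attained even after the descendants of a second vertex are discarded.

\begin{lemma}[Growth]\label{lem:growth}
Let $g\ne h$ be vertices in level $0$ of a random chain of length $T$. If $0\le j\le T$ and
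$k^j\le n^{3/4}$, then
\begin{equation}
    \Pr\bigl(|N_j(g)\setminus N_j(h)|<k^j/3\bigr)=O(n^{-2}).
\end{equation}
\end{lemma}

\noindent The proof, a switching count followed by a union bound, is in Appendix~\ref{app:early}.

\subsection{Late depth}

We reach larger depths by cutting the chain at a level where Lemma~\ref{lem:growth} still applies.
Above the threshold, we cut in the middle.

\begin{lemma}[Full coverage]\label{lem:above}
In a random chain of length $T$ with $k^T\ge32\,m\ln n$, with probability $1-O(n^{-1})$ every vertex
of level $0$ reaches every vertex of level $T$.
\end{lemma}

\begin{proof}
The conclusion persists when levels are appended, so we may take the least $T$ satisfying the
hypothesis. Put $j=\lfloor T/2\rfloor$. Both $k^j$ and $k^{T-j}$ are $O(\sqrt{n\ln n})$, hence at most
$n^{3/4}$. Apply Lemma~\ref{lem:growth} to the chain and to its reversal, once for each of the $2m$ end
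vertices, with any choice of second vertex. Except with probability $O(n^{-1})$,
\begin{equation}\label{eq:large}
    |N_j(g)|\ge k^j/3
    \qquad\text{and}\qquad
    |N_j(z)|\ge k^{T-j}/3
\end{equation}
for all $g$ in level $0$ and all $z$ in level $T$.

Now fix $g$ and $z$, and condition only on $S=N_j(z)$ and $s=|N_j(g)|$. By symmetry at the cut,
$N_j(g)$ is a uniform $s$-subset of level $j$. If $s$ and $|S|$ satisfy~\eqref{eq:large}, it misses $S$
with probability at most
\begin{equation}
    (1-|S|/m)^{s}\le\exp\bigl(-k^T/(9m)\bigr)\le n^{-3}.
\end{equation}
If it meets $S$, then $g$ reaches $z$. A union bound over the $m^2$ pairs completes the proof.
\end{proof}

Below the threshold, we cut as late as Lemma~\ref{lem:growth} allows. The graphs after the cut enter
only through the deterministic bounds~\eqref{eq:sizes}.

\begin{lemma}[Distinct descendants]\label{lem:below}
Let $g\ne h$ be vertices in level $0$ of a random chain of length $T$ with $k^T\le(m\ln n)/32$. Then
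\begin{equation}
    \Pr\bigl(N_T(g)\subseteq N_T(h)\bigr)=O(n^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
If $k^T\le n^{3/4}$, apply Lemma~\ref{lem:growth} with $j=T$. Otherwise, put
$j=\lfloor\frac34\log_k n\rfloor<T$ and
\begin{equation}
    A=N_j(g)\setminus N_j(h),\qquad B=N_j(h),\qquad K=k^{T-j}\le n^{1/4}\ln n .
\end{equation}
Condition on $A$, on $|B|$, and on the graphs after level $j$. At a cost of $O(n^{-2})$ in
probability, Lemma~\ref{lem:growth} lets us assume that $|A|\ge k^j/3$. By symmetry at the cut, $B$ is
uniform among the subsets of its size in the complement of $A$. Every $z\in N_T(A)$ is reached by $g$,
and is reached by $h$ only if its ancestor set $N_j(z)$ meets $B$. It therefore suffices to find one
such ancestor set that $B$ misses.

By~\eqref{eq:sizes}, there are at least $|A|$ candidates $z\in N_T(A)$. Each ancestor set has at most
$K$ elements, and each element has at most $K$ descendants in level $T$. Hence $N_j(z)$ meets
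$N_j(z')$ for at most $K^2$ candidates $z'$, counting $z$ itself. Since
\begin{equation}
    \frac{|A|}{K^2}\ge\frac{n^{1/4}}{3k\ln^2n}\ge M:=\lceil n^{1/5}\rceil,
\end{equation}
we can greedily choose $M$ candidates whose ancestor sets $S_1,\dots,S_M$ are pairwise disjoint. This
choice uses only the data on which we have conditioned.

Examine the vertices of $S_1$, then those of $S_2$, and so on, asking of each whether it lies in $B$.
At every stage, at least $m-|A|-MK\ge m/2$ vertices outside $A$ are unexamined, and the rest of $B$ is
uniformly placed among them. As $|B|\le k^j$, each answer is ``yes'' with conditional probability at
most $p=2k^j/m\le1/2$. So, whatever the answers for the earlier sets, $B$ misses $S_i$ with probability
at least
\begin{equation}
    (1-p)^K\ge e^{-2pK}=\exp(-4k^T/m)\ge n^{-1/8}.
\end{equation}
Thus $B$ meets all $M$ sets with probability at most
$(1-n^{-1/8})^M\le\exp(-n^{3/40})=O(n^{-2})$.
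\end{proof}

\subsection{Obtaining the theorem}

It remains to translate from gates back to wires.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $k^t=n\ln n$, we have
\begin{equation}\label{eq:convert}
    k^{d-2}=k^{d-t-1}\,m\ln n .
\end{equation}
If the wire $q(\ell)$ enters a gate $g$ of layer $\ell+1$, then $\Lf_\ell(q)$ is the disjoint union of
the gates in layer $d$ that $g$ reaches, where a gate reaches itself.

Suppose that $d\le t-4$, and let $a\ne b$ belong to a gate of layer $\ell$. If $\ell=d$, their
lightcones are $\{a\}$ and $\{b\}$. If $\ell<d$, condition on the first $\ell+1$ numbered layers. By
the single-overlap condition, $a(\ell)$ and $b(\ell)$ enter different gates $g$ and $h$. By
Lemma~\ref{lem:indep}, layers $\ell+1,\dots,d$ form a random chain of length $T\le d-2$, and
\eqref{eq:convert} gives $k^T\le(m\ln n)/32$. Lemma~\ref{lem:below} shows that
$\Lf_\ell(a)=\Lf_\ell(b)$ with probability $O(n^{-2})$. Summing over the $m\binom k2$ pairs in each of
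the $d=O(\ln n)$ layers proves the first statement.

Suppose that $d\ge t+6$. By~\eqref{eq:convert}, $k^{d-2}\ge32\,m\ln n$. Apply Lemma~\ref{lem:above} to
layers $2,\dots,d$ and to layers $1,\dots,d-1$. With probability $1-O(n^{-1})$, the first application
gives $\Lf_1(q)=[n]$ for every $q$, and the second gives $\Lb_{d-1}(q)=[n]$ for every $q$. These
equalities rule out front and back pivots, respectively.
\end{proof}

\section{Discussion}\label{sec:discussion}

In this proof, both sides of the threshold come from one quantity: the probability that two randomly
placed sets in the same layer are disjoint. It passes through the inverse powers of $n$ when the
product of their sizes is of order $n\ln n$. Each added layer multiplies that product by about $k$,
which explains both the location of the window and its bounded width. We have not optimized the
offsets $4$ and $6$.

The proper-learning guarantee of~\cite[Corollary~5.5]{KW} uses the random architecture only through
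the first statement of the threshold theorem. Combining Theorem~\ref{thm:main} with the learning
algorithm and signal-propagation analysis given there, which we do not revisit, yields that guarantee
for all depths $d\le\log_2n+\log_2\ln n-4$.

\appendix

\section{Proof of the early-depth estimate}\label{app:early}

We first bound the loss in a single step of the chain, and then add up the losses to prove
Lemma~\ref{lem:growth}.

\begin{lemma}[Collision tail]\label{lem:switch}
Fix a set $V$ of $s$ left vertices, with $1\le s\le n/(4k^2)$. Let $N(V)$ be its neighborhood in a
uniform graph from $\Reg$, and put $X=ks-|N(V)|$. For every integer $r\ge1$,
\begin{equation}
    \Pr(X\ge r)\le\frac1{r!}\left(\frac{2k^3s^2}{n}\right)^{r}.
\end{equation}
\end{lemma}

\begin{proof}
Take a graph with $X\ge r$, and write edges with the left endpoint first. Choose an edge $vw$ such that
$v\in V$ and $w$ has another neighbor in $V$. There are at least $r$ choices, because a vertex $w$ with
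$c\ge2$ neighbors in $V$ supplies $c$ such edges and contributes $c-1$ to $X$. Next choose an edge $xy$
such that $y\notin N(V)$ and $x$ is not adjacent to $w$. The graph has $n$ edges, so there are at least
$n-k^2s-k^2\ge n/2$ choices.

Replace $vw$ and $xy$ by $vy$ and $xw$. The new graph lies in $\Reg$. The set $N(V)$ gains $y$ and is
otherwise unchanged, so the new graph has $X\ge r-1$. The original graph and both choices can be
recovered from the new graph by naming $vy$ among the $ks$ edges at $V$, and $xw$ among the at most
$k^2s$ edges at $N(V)$. Counting switchings in both directions gives
\begin{equation}
    r\cdot\frac n2\cdot\Pr(X\ge r)\le k^3s^2\,\Pr(X\ge r-1),
\end{equation}
and the lemma follows by induction on $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $V_i=N_i(g)\cup N_i(h)$, and let $X_i=k|V_{i-1}|-|V_i|\ge0$ be the loss at step $i$. Since
$|V_0|=2$ and $|N_j(h)|\le k^j$, telescoping gives
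\begin{equation}\label{eq:telescope}
    \frac{|N_j(g)\setminus N_j(h)|}{k^j}\ge\frac{|V_j|}{k^j}-1=1-\sum_{i=1}^j\frac{X_i}{k^i}.
\end{equation}
For $1\le i\le j$ we have $|V_{i-1}|\le2k^{i-1}\le k^i\le n^{3/4}$. Lemma~\ref{lem:switch},
independence of the graphs, and $r!\ge(r/e)^r$ therefore yield
\begin{equation}\label{eq:tail}
    \Pr(X_i\ge r\mid V_0,\dots,V_{i-1})\le\left(\frac{2e\,k^{2i+3}}{rn}\right)^{r}.
\end{equation}

Consider the steps $i\le10$. If their losses total at least $2$, then one loss is at least $2$ or two
losses are at least $1$. By~\eqref{eq:tail}, this has probability $O(n^{-2})$. Otherwise, these steps
contribute at most $1/k\le1/2$ to the sum in~\eqref{eq:telescope}.

For $11\le i\le j$, take $r=\lceil k^i/i^2\rceil\ge2^{11}/11^2>15$. The base in~\eqref{eq:tail} is then
$O(i^2k^i/n)=O(n^{-1/4}\ln^2n)$, which is at most $n^{-1/5}$. Hence
$\Pr(X_i\ge k^i/i^2)\le n^{-3}$. Except with probability $O(n^{-3}\ln n)$, these steps contribute at
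most $\sum_{i\ge11}i^{-2}<1/10$.

Thus, with probability $1-O(n^{-2})$, the right side of~\eqref{eq:telescope} is at least
$1-\frac12-\frac1{10}>\frac13$.
\end{proof}

\end{document}
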